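# ITERATIVE SCALING OF INFINITE MATRICES, UNSPECIFIED TOTALS AND RECURRENCE

Claude

*Autonomous unpublished manuscript*

The iterative scaling procedure (ISP) of Deming and Stephan [5] tries to give a non-negative matrix prescribed row and column sums by correcting the columns and the rows in turn. For finite matrices Pretzel [17] showed that it succeeds as soon as some matrix with those sums vanishes wherever the initial matrix does, and he identified the cells that tend to zero. He also showed that one column may be left uncorrected throughout without affecting the limit. Its total is redundant, being the sum of the row totals less the sum of the other column totals. For an infinite doubly stochastic matrix that calculation reads $\infty-\infty$. We ask whether the procedure nevertheless finds the missing total, and what becomes of the rest of the theory when the totals are not summable.

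Infinite matrices were considered by Netanyahu and Reichaw [14], who proved an existence theorem, and by Berger and Kelley [1], who proved convergence under uniform bounds on the entries (see Idel [9, §6.4]). Later work has mostly been phrased in terms of measures. Rüschendorf [18], Nutz and Wiesel [15] and Brannan and Gerolin [2] prove convergence under various integrability conditions. Their theorems allow unbounded multipliers, but the marginals are probability measures, so the question above does not arise. For finite matrices the linearized procedure is a Markov chain, whose second eigenvalue gives the local rate of convergence (Knight [11]), and Brossard and Leuridan [3] study the procedure itself by means of products of stochastic matrices. We know of no earlier work relating scaling to the recurrence or the boundary of that chain.

Let $B$ be a connected matrix with the desired totals, and consider the initial matrices obtained from it by multipliers bounded away from $0$ and $\infty$. We prove that, for this class, four statements of the finite theory become equivalent to four classical properties of the random walk on the rows and columns of $B$. The solution is unique exactly when the walk has the Liouville property. The sums always tend to the desired totals exactly when the walk is steady, and the matrices always converge exactly when it has trivial tail (Theorem 1). A single unspecified total is always recovered exactly when the walk is recurrent (Theorem 2, which also treats arbitrary sets of unspecified rows and columns). Thus on the lattice $\mathbb Z^d$ the ISP converges throughout the class in every dimension, but one total is redundant only for $d\leqslant2$. Finally we treat initial matrices that differ from a locally finite solution in finitely many cells. For these the procedure always converges, and recurrence enters the rule deciding which cells tend to zero (Theorem 3).

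The main step is a bijection between the bounded two-sided orbits of the procedure and those of the walk. The idea of deducing a non-linear Liouville theorem from the linear one by convexity is known for harmonic maps; see Kuwae and Sturm [12], who extend a theorem of Kendall. The change of measure in Proposition 1 is a discrete relative of a uniqueness argument for quadratic backward stochastic equations [8].

Throughout, matrices are non-negative and have finitely or countably many rows and columns, which we call *lines*. Every line sum is finite and non-zero. Convergence of matrices means convergence in each cell.

The *pattern* of $A$ is the graph on the lines in which row $i$ is joined to column $j$ when $a_{ij}>0$. Connectedness and components refer to this graph. For a positive function $w$ on the lines, $A[w]$ denotes the matrix with entries $a_{ij}w(i)/w(j)$. These are the matrices *diagonally equivalent* to $A$. We call $w$ *admissible* if $L^{-1}\leqslant w\leqslant L$ for some $L$. The *bounded class* of $B$ consists of the matrices $B[w]$ with $w$ admissible.

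The desired totals are always the row sums $r_i$ and column sums $c_j$ of a matrix $B$. The ISP produces matrices $A^{(m)}$ from $A^{(0)}=A$ by scaling every column to its desired total when $m$ is odd, and every row when $m$ is even. In the *modified procedure* (MISP) the totals of a set $F$ of lines are unspecified, and those lines are never scaled.

The *walk* of $B$ is the Markov chain on the lines with transition probabilities
$$p(i,j)=b_{ij}/r_i,\qquad p(j,i)=b_{ij}/c_j .$$
We write $p_n$ for its $n$-step probabilities, $Pf(v)=\sum_x p(v,x)f(x)$, and $\|\cdot\|$ for the $\ell^1$ norm. A function $h$ is *harmonic* if $Ph=h$, and the walk has the *Liouville property* if all bounded harmonic functions are constant. It is *steady* if
$$\|p_{2n+2}(i,\cdot)-p_{2n}(i,\cdot)\|\to0\quad\text{for every row } i,$$
and it has *trivial tail* if
$$\|p_{2n}(i,\cdot)-p_{2n}(i',\cdot)\|\to0\quad\text{for all rows } i,i'.$$
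For the two-step walk, these conditions say respectively that the tail and invariant $\sigma$-fields coincide and that the tail $\sigma$-field is trivial (see [6], [10]). We use only the definitions. If $B$ is connected, the two-step walk on the rows is irreducible and aperiodic, and Orey's theorem [16] states that recurrence then implies trivial tail.

Our first theorem concerns the unmodified procedure.

THEOREM 1. *Let $B$ be connected.*

(a) *The matrices in the bounded class of $B$ that have the desired totals correspond bijectively to the admissible harmonic functions, taken up to a positive factor. In particular $B$ is the only such matrix if and only if the walk has the Liouville property.*

(b) *The line sums in the* ISP *tend to the desired totals for every initial matrix in the bounded class if and only if the walk is steady.*

(c) *The* ISP *converges for every initial matrix in the bounded class if and only if the walk has trivial tail. The limit is then always $B$.*

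Three examples separate these conditions. In each, the rows and columns are the even and odd vertices of a graph.

First let $B_d$ be the doubly stochastic matrix with $1/(2d)$ on each edge of $\mathbb Z^d$. Its walk has trivial tail for every $d$, so the ISP converges throughout the bounded class. Some restriction on the multipliers is necessary even here, since for $w(v)=e^{\theta\cdot v}$ a scalar multiple of $B_d[w]$ is again doubly stochastic.

Next put $1/3$ on each edge of the 3-regular tree. Since $p_2(i,i)$ is bounded away from zero, the walk is steady by the zero-two law [6], but it lacks the Liouville property. So the sums always converge, although the matrices need not.

Lastly put $2^{k^2}$ on the edge $\{k,k+1\}$ of the path $0,1,2,\ldots$. Every harmonic function is constant. But from the vertex $2$ the walk never steps backwards with probability at least $5/6$, so it is not steady. Here the bounded class contains just one solution, and yet even the sums may fail to approach the desired totals.

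The first part of the proof will serve for the MISP as well. We therefore allow a set $F$ of unspecified lines, empty in the case of the ISP, and stop the walk there by putting $p(v,v)=1$ for $v\in F$. For admissible $w$ define
$$Sw(j)=Pw(j)\quad\text{on columns},\qquad Sw(i)=\frac1{P(1/w)(i)}\quad\text{on rows}.$$
This is a form of Menon's operator [13]. It is monotone, fixes constants, commutes with positive scalars and leaves values on $F$ unchanged. It is also continuous under pointwise convergence of functions with values in $[L^{-1},L]$.

Outside $F$, the row and column sums of $B[w]$ are $r_iw(i)/Sw(i)$ and $c_jSw(j)/w(j)$. So scaling a line $v$ replaces $w(v)$ by $Sw(v)$, and $B[w]$ has the specified totals if and only if $Sw=w$. If $A=B[w]$ and $w_m=S^mw$, induction gives
$$a^{(2n+1)}_{ij}=b_{ij}\frac{w_{2n}(i)}{w_{2n+1}(j)},\qquad a^{(2n+2)}_{ij}=b_{ij}\frac{w_{2n+2}(i)}{w_{2n+1}(j)} .\tag{1}$$
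Outside $F$, the row sums of $A^{(2n+1)}$ and the column sums of $A^{(2n+2)}$ are respectively
$$r_i\,\frac{w_{2n}(i)}{w_{2n+2}(i)}\qquad\text{and}\qquad c_j\,\frac{w_{2n+3}(j)}{w_{2n+1}(j)} .\tag{2}$$

The following lemma shows that the error made in linearizing $S$ does not accumulate.

LEMMA 1. *For admissible $w$ and all $m\geqslant0$,*
$$1/P^m(1/w)\leqslant S^mw\leqslant P^mw.\tag{3}$$
*In particular, if $0\leqslant f\leqslant1$ and $\varepsilon>0$, then*
$$-\varepsilon^2\leqslant S^m(1+\varepsilon f)-1-\varepsilon P^mf\leqslant0 .\tag{4}$$

*Proof.* A harmonic mean is at most the corresponding arithmetic mean. Hence $Sw\leqslant Pw$ and $1/Sw\leqslant P(1/w)$ on every line, and (3) follows by induction. For (4) use $1/(1+\varepsilon f)\leqslant1-\varepsilon f+\varepsilon^2$ and the inequality $1/s\geqslant2-s$ for $s>0$.

By an *$S$-orbit* we mean a sequence $(w_t)$, indexed by all the integers, such that $w_{t+1}=Sw_t$ and $L^{-1}\leqslant w_t\leqslant L$ for a single $L$. We define *$P$-orbits* in the same way. Given an $S$-orbit, put
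$$h_t=\lim_{n\to\infty}P^nw_{t-n}.$$
The limit is increasing, because $Pw_{s-1}\geqslant w_s$. It defines a $P$-orbit with $h_t\geqslant w_t$, with equality on $F$, and
$$P^n(h_{t-n}-w_{t-n})=h_t-P^nw_{t-n}\to0.\tag{5}$$
We denote the map $(w_t)\mapsto(h_t)$ by $H$. It commutes with shifts of $t$ and with positive scalars.

PROPOSITION 1. *The map $H$ is injective.*

*Proof.* Let $(w_t)$ and $(w'_t)$ have the same image and a common bound $L$. By shifting and by symmetry, it is enough to prove that $w'_0(v)\leqslant w_0(v)$ for each line $v$. Let $(Z_k)$ be the walk started at $v$, with expectation $E$, and put
$$M_k=w_{-k}(Z_k),\qquad M'_k=w'_{-k}(Z_k),\qquad \rho_k=M'_k/M_k .$$
Applying (5) to both orbits, we obtain
$$E|M'_n-M_n|\to0.\tag{6}$$

Let $\sigma(x)$ be $1$ on columns and $-1$ on rows. The relation $w_{-k}=Sw_{-k-1}$ says that
$$\tilde p_k(x,y)=p(x,y)\bigl(w_{-k-1}(y)/w_{-k}(x)\bigr)^{\sigma(x)}$$
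is a probability distribution in $y$. Let $\tilde E$ refer to the chain that starts at $v$ and uses $\tilde p_k$ to pass from $Z_k$ to $Z_{k+1}$. On the first $n$ steps its density with respect to the walk is
$$\Lambda_n=R_0R_1\cdots R_{n-1},\qquad R_k=(M_{k+1}/M_k)^{\sigma(Z_k)} .$$
Write $\sigma=\sigma(Z_k)$. The relation $w'_{-k}=Sw'_{-k-1}$ gives $\tilde E(\rho_{k+1}^{\sigma}\mid Z_k)=\rho_k^{\sigma}$. Using Jensen's inequality when $\sigma=-1$, we get $\tilde E(\rho_{k+1}\mid Z_k)\geqslant\rho_k$ in both cases. Therefore
$$\rho_0\leqslant\tilde E\rho_n.\tag{7}$$

To combine (6) with (7) we need a bound on $\Lambda_n$ that is independent of $n$. Put
$$\chi_k=\tilde E(R_k\mid Z_k)-1=E(R_k^2\mid Z_k)-1 .$$
This is non-negative, since $E(R_k\mid Z_k)=1$. We also have $\tilde E(R_k^{-1}\mid Z_k)=1$. Now the quantity $\Phi_k=M_k+M_k^{-1}$ satisfies $\Phi_{k+1}=M_k^{\sigma}R_k+M_k^{-\sigma}R_k^{-1}$, and so
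$$\tilde E(\Phi_{k+1}-\Phi_k\mid Z_k)=M_k^{\sigma}\chi_k\geqslant\chi_k/L .$$
As $0\leqslant\Phi_k\leqslant2L$ and $\log R_k\leqslant R_k-1$, it follows that
$$\tilde E\log\Lambda_n\leqslant\sum_{k<n}\tilde E\chi_k\leqslant2L^2 .$$
Furthermore $\log^+\Lambda_n\leqslant\log\Lambda_n+\Lambda_n^{-1}$ and $\tilde E\Lambda_n^{-1}=1$. So for $K>1$ the event $\Lambda_n>K$ has probability at most $(2L^2+1)/\log K$ under the new chain. Splitting (7) according to this event gives
$$\rho_0-1\leqslant KL\,E|M'_n-M_n|+\frac{L^2(2L^2+1)}{\log K}.$$
We let $n\to\infty$ and then $K\to\infty$, and conclude that $\rho_0\leqslant1$.

PROPOSITION 2. *Every $P$-orbit is the image under $H$ of an $S$-orbit.*

*Proof.* Let $(h_t)$ be a $P$-orbit with bound $L$. Since $Sh_{s-1}\leqslant h_s$ and $P(1/h_{s-1})\geqslant1/h_s$, the limits
$$w_t=\lim_nS^nh_{t-n},\qquad g_t=\lim_nP^n(1/h_{t-n})$$
exist, the first decreasing and the second increasing. They define an $S$-orbit and a $P$-orbit, both with bound $L$. By (3) we have $1/g_t\leqslant w_t\leqslant h_t$, whence
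$$0\leqslant h_s-w_s\leqslant h_s-1/g_s\leqslant L^2(g_s-1/h_s).$$
Taking $s=t-n$ and applying $P^n$, we obtain
$$0\leqslant h_t-P^nw_{t-n}\leqslant L^2\bigl(g_t-P^n(1/h_{t-n})\bigr)\to0 .$$
Thus $H$ maps $(w_t)$ to $(h_t)$.

For the rest of the proof of Theorem 1, $F$ is empty. The bijection $H$ commutes with shifts, so it matches the admissible fixed points of $S$ with those of $P$. As $B$ is connected, $B[w]=B[w']$ if and only if $w'/w$ is constant. Since any bounded harmonic function becomes admissible on adding a large constant, part (a) follows.

For the other parts we use compactness. Let $w$ be admissible. By the diagonal argument, any sequence of integers tending to infinity has a subsequence $(m_k)$ along which $S^{m_k+t}w$ converges pointwise for every integer $t$. The limits form an $S$-orbit, which we call a *limit orbit* of $w$.

PROPOSITION 3. *The conditions in* (b) *and* (c) *are sufficient.*

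*Proof.* Suppose that the walk is steady, and let $(h_t)$ be a $P$-orbit. For a row $i$,
$$h_{t+2}(i)-h_t(i)=(P^{2n+2}-P^{2n})h_{t-2n}(i)\to0\qquad(n\to\infty).$$
So $h_{t+2}=h_t$ on the rows and, on applying $P$, on the columns too. By Proposition 1 every $S$-orbit is also unchanged by a shift of two. Applied to limit orbits, this shows that $w_{m+2}(v)/w_m(v)\to1$ for every line $v$, where $w_m=S^mw$. By (2) the sums tend to the desired totals.

Now suppose that the walk has trivial tail. From $h_t=P^{2n}h_{t-2n}$ we see that $h_t$ has a constant value $\alpha_t$ on the rows. Its value on the columns is then $\alpha_{t-1}$, and $\alpha_{t+2}=\alpha_t$. Such a sequence is itself an $S$-orbit and is its own image under $H$. By Proposition 1 there are no other $S$-orbits. In particular every limit orbit has this form, so the quotients in (1) tend to $1$ and $A^{(m)}\to B$.

For the converse we need a theorem of Schur [19]: *if $\mu_n\in\ell^1$ and $\sum_v\mu_n(v)f(v)$ converges for every bounded $f$, then $\mu_n$ converges in norm.* It is of course enough to test functions with $0\leqslant f\leqslant1$.

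PROPOSITION 4. *The conditions in* (b) *and* (c) *are necessary.*

*Proof.* We start the ISP at $B[1+\varepsilon f]$, where $0\leqslant f\leqslant1$. If the row sums tend to the desired totals, then (2) and (4) give
$$\limsup_n|P^{2n+2}f(i)-P^{2n}f(i)|\leqslant\varepsilon .$$
As $\varepsilon$ and $f$ are arbitrary, Schur's theorem shows that the walk is steady.

If the matrices converge, then by (1) the quotient $w_{2n}(i)/w_{2n-1}(j)$ has a positive limit whenever $b_{ij}>0$. By connectedness $w_{2n}(i)/w_{2n}(i')$ converges for any two rows. By (4) this quotient equals
$$1+\varepsilon\bigl(P^{2n}f(i)-P^{2n}f(i')\bigr)+O(\varepsilon^2),$$
uniformly in $n$. Letting $\varepsilon\to0$, we see that $P^{2n}f(i)-P^{2n}f(i')$ converges. Hence $p_{2n}(i,\cdot)-p_{2n}(i',\cdot)$ converges in norm. But the transition probabilities of an irreducible aperiodic chain have limits that do not depend on the starting point. So the norm limit is zero, and the walk has trivial tail.

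This completes the proof of Theorem 1, and we come to the question with which we began. Rows and columns may be left unspecified simultaneously, as suggested at the end of [17].

THEOREM 2. *Let $B$ be connected and let $F$ be a non-empty set of lines. The* MISP *converges for every initial matrix $A$ in the bounded class of $B$ if and only if the walk reaches $F$ with probability one from every line. The limit is then the only matrix $A[z]$ with the specified totals for which $z$ is admissible and equal to $1$ on $F$.*

*If $F$ is a single column, the condition is that the walk be recurrent, and in that case both the* MISP *and the* ISP *converge to $B$. If the walk is transient, there is an initial matrix in the bounded class, differing from $B$ only in that column, for which the* ISP *converges to $B$ while the* MISP *converges to a matrix with the wrong total in that column.*

We establish the criterion first. Here $P$ again refers to the walk stopped on $F$.

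PROPOSITION 5. *The first paragraph of Theorem 2 holds.*

*Proof.* Let $A=B[w]$, and suppose that the time $T$ at which the walk reaches $F$ is finite with probability one. If a $P$-orbit agrees with $w$ on $F$, then
$$h_t(v)=E_v\,h_{t-n}(Z_n)\to E_v\,w(Z_T)\qquad(n\to\infty).$$
So there is at most one such $P$-orbit, and it does not depend on $t$. By Proposition 1 the same is true of $S$-orbits. Every limit orbit of $w$ agrees with $w$ on $F$. Hence $S^mw$ converges to a function $w^*$, which is the only admissible fixed point of $S$ with these values on $F$. By (1) the MISP converges to $B[w^*]=A[w^*/w]$, and this matrix is unique in the sense stated.

Conversely, suppose that the MISP converges from every $B[1+\varepsilon f]$. The values of $w_m$ on $F$ never change, so (1) and connectedness show that $w_{2n}(i)$ converges for every row $i$. By (4) and Schur's theorem, $p_{2n}(i,\cdot)$ converges in norm to a probability distribution. Each line $v\notin F$ is transient for the stopped walk, because $F$ can be reached from it, and so $p_{2n}(i,v)\to0$. The limit is therefore carried by $F$. Thus $F$ is reached with probability one from every row, and hence from every column.

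Now let $F$ consist of one column $o$. An irreducible chain reaches a given state with probability one from every state exactly when it is recurrent. In that case $w^*$ is the constant $w(o)$, so the limit is $B$. The ISP has the same limit, by Orey's theorem and Theorem 1(c).

The transient case follows from an estimate that also gives the rate at which the missing total is found. Let $\gamma_n$ be the probability that the unstopped walk from $o$ does not return within $2n$ steps. Write the sum of column $o$ in $A^{(2n)}$ as $c_o(1+e_n)$.

PROPOSITION 6. *Let $\lambda>1$ and $A=B[w]$, where $w(o)=1$ and $\lambda^{-1}\leqslant w\leqslant\lambda$. Then*
$$|e_n|\leqslant(\lambda-1)\gamma_n .$$
*If $A$ is obtained from $B$ by multiplying column $o$ by $\lambda$, then the* MISP *converges and*
$$e_n\geqslant(1-\lambda^{-1})\gamma_n .$$

*Proof.* Let $s_i$ be the probability that the walk from row $i$ has not reached $o$ after $2n$ steps. Since returns to $o$ occur only at even times,
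$$\sum_i\frac{b_{io}}{c_o}\,s_i=\gamma_n,\qquad\text{while}\qquad\sum_i\frac{b_{io}}{c_o}\,w_{2n}(i)=1+e_n .$$
Both $P^{2n}w(i)$ and $P^{2n}(1/w)(i)$ are at most $1+(\lambda-1)s_i$. So (3) gives $|w_{2n}(i)-1|\leqslant(\lambda-1)s_i$, and the first inequality follows.

In the second case $w=\lambda$ away from $o$. Then $Sw\leqslant w$, so $w_m$ decreases and the MISP converges. Also $P^{2n}(1/w)(i)=1-(1-\lambda^{-1})s_i$, so (3) gives $w_{2n}(i)\geqslant1+(1-\lambda^{-1})s_i$. This proves the proposition.

The ISP turns this last matrix into $B$ in one step. In the transient case $\gamma_n$ is bounded away from zero, and the column sums pass to the limit by dominated convergence. So Theorem 2 is established.

For $B_d$ the probability $\gamma_n$ has order $n^{-1/2}$ when $d=1$ and order $1/\log n$ when $d=2$ (see [7]). These are therefore the exact orders of the worst error in the missing total for fixed $\lambda$. For a finite matrix the formula for the mean return time gives $\sum_{n\geqslant0}\gamma_n=\sum_jc_j/c_o$. So omitting a relatively small total can be very costly, which agrees with the slowness of the MISP observed numerically in [17].

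No cell can tend to zero within the bounded class. To study vanishing cells we now allow $B$ to be disconnected and $A$ to have *extra cells*, that is, cells with $a_{ij}>0=b_{ij}$. We form a directed graph $\Gamma$ whose nodes are the components of $B$, except that all components that are transient or meet $F$ are merged into one node $\infty$. Each extra cell $(i,j)$ gives an arc from the node containing $i$ to the node containing $j$. Loops count as cycles.

THEOREM 3. *Suppose that each line of $B$ has finitely many non-zero cells. Let $A$ differ from $B$ in finitely many cells and be positive wherever $B$ is. Let $F$ be any set of unspecified lines, possibly empty, and let $A'$ be obtained from $A$ by putting zero in the extra cells that lie on no directed cycle of $\Gamma$. Then the procedure converges, from $A$ and from $A'$, to the same matrix $Q$. This matrix has the specified totals and is diagonally equivalent to $A'$.*

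For a function $f$ on the lines we write
$$\nabla f(i,j)=f(i)-f(j),\qquad \mathcal E(f)=\sum_{ij}b_{ij}\,\nabla f(i,j)^2 .$$
The *capacity* of a line $v$ is the infimum of $\mathcal E(f)$ over finitely supported $f$ with $f(v)=1$. It is positive if and only if the component of $v$ is transient [20, Theorem 2.12].

We have $A^{(m)}=A[e^{u_m}]$, where $u_0=0$ and $u_m$ vanishes on $F$. A line is changed only if it contains a cell in which the current matrix differs from $B$. By induction, each $u_m$ therefore has finite support. In place of the auxiliary functions of [17] we use the closely related relative entropy of Csiszár [4],
$$D_m=\sum_{ij}\bigl(b_{ij}\log(b_{ij}/a^{(m)}_{ij})-b_{ij}+a^{(m)}_{ij}\bigr),$$
where the logarithmic term is omitted if $b_{ij}=0$. This is a finite sum of non-negative terms.

PROPOSITION 7. *Under the hypotheses of Theorem 3 each cell remains bounded. Every limit $Q$ of a subsequence has the specified totals, is positive wherever $A'$ is, and satisfies*
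$$\sum_{ij}\bigl(\sqrt{q_{ij}}-\sqrt{b_{ij}}\bigr)^2<\infty.\tag{8}$$

*Proof.* Put $\varphi(s)=e^s-1-s$. Scaling a line from the sum $s$ to its desired total $c$ lowers $D_m$ by $c\,\varphi(\log(s/c))$. So $D_m$ decreases, and the sum of each specified line tends to its desired total. As each line has finitely many non-zero cells, $Q$ has the specified totals. The term of $D_m$ belonging to $(i,j)$ is at least $\bigl((a^{(m)}_{ij})^{1/2}-b_{ij}^{1/2}\bigr)^2$, so Fatou's lemma gives (8).

Each term is also at most $D_0$. Hence, as $m$ varies, $\nabla u_m$ is bounded above on each non-zero cell of $A$ and bounded on each non-zero cell of $B$. Where $a_{ij}=b_{ij}$ the term equals $b_{ij}\varphi(\nabla u_m(i,j))$, and there are only finitely many other cells. Put $\psi(s)=\min(s^2,|s|)$. Since $\psi\leqslant3\varphi$, there is a constant $C$ such that
$$\sum_{ij}b_{ij}\,\psi(\nabla u_m(i,j))\leqslant C\quad\text{for all } m.\tag{9}$$

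Suppose that $u_m(v)\geqslant N$ for a positive integer $N$. The functions $f_k=\min(1,(u_m-k)^+)$, for $0\leqslant k<N$, have finite support and equal $1$ at $v$. On each cell $|\nabla f_k|\leqslant1$ and $\sum_k|\nabla f_k|\leqslant|\nabla u_m|$, so that $\sum_k(\nabla f_k)^2\leqslant\psi(\nabla u_m)$. By (9) the capacity of $v$ is at most $C/N$. The same argument applies to $-u_m$. Thus $u_m(v)$ is bounded for each $v$ in a transient component. It is also bounded if the component meets $F$, since $u_m$ vanishes on $F$.

Consequently $u_m(v)-u_m(v')$ is bounded whenever $v$ and $v'$ belong to the same node of $\Gamma$. The sum of $\nabla u_m$ over the arcs of a directed cycle is therefore bounded. Each summand is bounded above, so each is bounded below, and these cells stay away from zero.

The next lemma takes the place of the identity between the sum of the row totals and the sum of the column totals.

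LEMMA 2. *Let $Q$ have the specified totals and satisfy* (8). *Let $f_k$ be uniformly bounded functions of finite support that vanish on $F$, with $\mathcal E(f_k)$ bounded and $f_k\to f$ pointwise. Then*
$$\sum_{ij}(q_{ij}-b_{ij})\,\nabla f(i,j)=0,$$
*and the sum converges absolutely.*

*Proof.* The identity holds for each $f_k$, because $Q$ and $B$ have equal sums on the lines of its support. Write $q-b=\delta^2+2\delta\sqrt b$, where $\delta=\sqrt q-\sqrt b$ lies in $\ell^2$. We may pass to the limit in $\sum\delta^2\nabla f_k$ by dominated convergence. We may do so in $\sum\delta\sqrt b\,\nabla f_k$ because $\sqrt b\,\nabla f_k$ is bounded in $\ell^2$ and converges pointwise, and hence weakly.

PROPOSITION 8. *Under the same hypotheses, every limit $Q$ of a subsequence has the pattern of $A'$.*

*Proof.* Let the extra cell $(i,j)$ lie on no directed cycle. Let $U$ be the set of nodes that can be reached from the node of $j$, and $U'$ the set of nodes from which the node of $i$ can be reached, paths of length zero being allowed. These sets are finite and disjoint, so one of them does not contain $\infty$. If $U'$ does not, let $f$ be the indicator function of its lines. Otherwise let $f$ be minus the indicator function of the lines of $U$. In either case $\nabla f$ is zero on the pattern of $B$, non-negative on the extra cells, and equal to $1$ at $(i,j)$.

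The support of $f$ consists of finitely many recurrent components, none of which meets $F$. On each of them there are finitely supported functions, equal to $1$ at a given line, with $\mathcal E$ tending to zero. We may truncate these to $[0,1]$, and by connectedness they tend to $1$ throughout the component. So Lemma 2 applies to $f$. All the terms of the sum are non-negative, and hence $q_{ij}=0$. Proposition 7 accounts for the other cells.

The matrix $A'$ also satisfies the hypotheses of Theorem 3, and all its extra cells lie on cycles. So its limit matrices have the same pattern as those of $A$.

PROPOSITION 9. *Under the same hypotheses, if $Q$ and $Q'$ are limits of subsequences of the procedures started at $A$ and at $A'$, then $Q=Q'$.*

*Proof.* Let the subsequences be $A[\exp u_{m_k}]$ and $A'[\exp u'_{n_k}]$, and put $g_k=u_{m_k}-u'_{n_k}$. Then $\nabla g_k\to\log(q/q')$ on the pattern of $A'$. Fix a cell $(i_0,j_0)$ of that pattern, and choose $R\geqslant1$ so that $|\nabla g_k(i_0,j_0)|\leqslant R$ for all $k$. Let $\tau_k$ send each real number to the nearest point of the closed interval with end points $g_k(i_0)$ and $g_k(j_0)$, and put
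$$f_k=\tau_k\circ g_k-\tau_k(0).$$
These functions have finite support, vanish on $F$ and are bounded by $R$. Moreover
$$(\nabla f_k)^2\leqslant\min(R,|\nabla g_k|)^2\leqslant2R\bigl(\psi(\nabla u_{m_k})+\psi(\nabla u'_{n_k})\bigr),$$
so $\mathcal E(f_k)$ is bounded, by (9). Passing to a subsequence, we may suppose that $f_k\to f$ pointwise. Lemma 2, applied to $Q$ and to $Q'$, gives
$$\sum_{ij}(q_{ij}-q'_{ij})\,\nabla f(i,j)=0 .$$
On the pattern of $A'$ the number $\nabla f$ lies between $0$ and $\log(q/q')$, and elsewhere $q=q'=0$. So every term is non-negative, and therefore zero. At $(i_0,j_0)$ the term is $(q-q')\log(q/q')$, whence $q=q'$ in that cell.

Since every cell is bounded, Proposition 9 shows that both sequences converge to one matrix $Q$. Then $\nabla u_m$ converges on the pattern of $A'$. As in [17, Lemma 2], on each component of $A'$ we subtract from $u_m$ its value at a chosen line. The resulting functions converge to a function $u$, and $Q=A'[e^u]$. This proves Theorem 3.

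When the matrices are finite and $F$ is empty there is no node $\infty$. The argument of Proposition 8 then applies to every matrix with the desired totals that vanishes where $A$ does, and we recover Pretzel's result that the limit has the largest feasible pattern. For infinite matrices that result fails. Let $B$ be the direct sum of two copies of $B_d$, and let $A$ have one extra cell joining them. In every dimension there is a doubly stochastic matrix with the whole pattern of $A$: put a small $\varepsilon$ in the extra cell, and alternately subtract and add $\varepsilon$ along a ray from each of its ends. Yet by Theorem 3 the ISP drives this cell to zero when $d\leqslant2$, and leaves it a positive limit when $d\geqslant3$.
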